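# Lossless Compression of Private Federated Learning with Interactive Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsification lowers the communication cost of differentially private federated learning, and error feedback tries to win back the accuracy that it removes. The result is a different training algorithm, whose accuracy must be established anew. We show that the original algorithm can be compressed while preserving both its output distribution and its privacy. Consider any algorithm that in each round releases the sum of at most $r$ clipped updates with fresh Gaussian noise of multiplier $\sigma$. Our protocol, Anonymous Veto Sampling (AVS), replaces each round by four secure sums of $\tilde O(1+r^2/\sigma^2)$ bits, independently of the model dimension $d$. It assumes public randomness, honest-but-curious parties, and no dropout within a round. Up to total variation $\beta$, at a cost polylogarithmic in $1/\beta$, the trained models have the law of the uncompressed run, and the view of a non-colluding server can be generated from its uncompressed view. With secure sums over pairs of clients, polylogarithmically many steps, and cohorts of size $\Theta(r)$, the uplink falls to $\tilde O(1+r/\sigma^2)$ bits per client. Both costs are optimal up to logarithmic factors when $d\ge r^2/\sigma^2$, the second even with a trusted server. When $r\ge\sigma$, shared masks and linear sketches with Gaussian noise need $\min\{d/2,\Omega(\beta^{-1/4})\}$ coordinates for the same guarantee.

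## 1 Introduction

In federated learning (FL) with client-level differential privacy (DP), a cohort of clients clips its updates and the server receives their noisy sum (McMahan et al., 2018). Secure aggregation hides the individual updates (Bonawitz et al., 2017). Each client still uploads $d$ numbers, although in a large model almost everything the server receives is noise.

Sparsified methods send only the coordinates in a shared mask (Hu et al., 2024). CERF (Anonymous, 2027) adds error feedback and random allocation, and finds experimentally that a tuned mask can match DP-FedAvg. Its convergence bound, however, has compression terms that do not vanish, and it requires that clipping never binds. This leaves open whether compression has to cost anything.

We ask for the strongest form of an answer. The compressed run should produce the same distribution of models as the uncompressed run, and it should reveal no more to the server. Accuracy and privacy results for DP-FedAvg would then transfer without a new analysis.

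These two requirements conflict. A short message describes a $d$-dimensional Gaussian by choosing among public candidates. A server that knows which candidates were considered also learns from the rejected ones. Moreover, the choice must depend on the sum of the updates, which no party may see.

AVS resolves the conflict by keeping candidates secret until they are accepted. A client proposes a random direction to a few anonymous clients. Each may veto it, with a probability that depends on its own update. A second kind of veto makes the acceptance rate independent of the data. Accepted directions are Gaussian samples centered at a multiple of the cohort's mean, and the server adds them up. Our contributions are:

- **Lossless compression.** Four secure sums of $\tilde O(1+r^2/\sigma^2)$ bits per round preserve the law of the run and its privacy against an honest-but-curious server, up to total variation $\beta$ (Theorem 1). The loss, the heterogeneity and the optimizers are arbitrary, and clipping may bind.
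- **Collusion.** We bound the one-round privacy loss when up to half of the cohort shares its view with the server (Theorem 2).
- **Optimal uplink.** With pairwise sums and cohorts of size $\Theta(r)$, $\tilde O(1+r/\sigma^2)$ bits suffice (Theorem 3). Both costs are nearly optimal for $d\ge r^2/\sigma^2$ (Theorem 4).
- **A limit on sparsification.** For $r\ge\sigma$, linear measurements with Gaussian noise need either $d/2$ coordinates or a number polynomial in $1/\beta$, even with unlimited interaction (Theorem 5).

## 2 Related Work

Under secure aggregation, the distributed discrete Gaussian mechanism sends $\tilde O(d)$ bits (Kairouz et al., 2021). Chen et al. (2022) use a linear sketch to reach $\tilde O(\min\{d,r^2/\sigma^2\})$ bits in one call, and prove a matching bound for unbiased estimators. Their sketch matches the mean squared error (MSE) of the Gaussian mechanism up to a constant factor. With a trusted server or a shuffler, about $r/\sigma^2$ bits give comparable error (Chen et al., 2023). An MSE guarantee does not determine the outcome of nonconvex training.

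Channel simulation reproduces a whole distribution. Feldman & Talwar (2021) compress local randomizers by rejection sampling. Hegazy et al. (2024) obtain exactly Gaussian aggregate error by quantizing coordinates, with privacy against outside observers. Liu et al. (2024) simulate Gaussian noise exactly with short messages, but their server sees each message and is limited only by a much weaker local guarantee. Table 1 compares these results with ours.

**Table 1: Compression of one Gaussian sum, for $d\ge r^2/\sigma^2$ and $r\ge\sigma^2$.**

| | Server receives | Uplink bits | Output | Privacy against the server |
|---|---|---|---|---|
| CERF, rate $p$ | one sum | $32pd$ | masked update | stated for multiplier $\sigma$ |
| Chen et al. (2022) | one sum | $\tilde O(r^2/\sigma^2)$ | MSE within a constant | matched Rényi bound |
| Liu et al. (2024) | all messages | $\tilde O(r/\sigma^2)$ | exact law | weaker local bound |
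| Theorem 1 | four sums | $\tilde O(r^2/\sigma^2)$ | same law up to $\beta$ | same up to $\beta$ |
| Theorem 3 | pairwise sums | $\tilde O(r/\sigma^2)$ | same law up to $\beta$ | same up to $\beta$ |

Several ingredients of AVS are classical. Anonymous communication through sums is due to Chaum (1988). Ishai et al. (2006) and Beimel et al. (2020) build secure computation from anonymity, although evaluating a Gaussian sum directly in that way handles all $d$ coordinates. A Poisson number of trials is a standard way to obtain an exponential acceptance probability (Beskos & Roberts, 2005). Flamich et al. (2020) split a Gaussian sample into pieces of low information. Theorem 3 uses secure computation by random committees (Ben-Or et al., 1988; Dani et al., 2017). Our contribution is a distributed sampler whose entire transcript, including the public candidates and the rejections, is equivalent to one Gaussian release.

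## 3 System Model and Problem Formulation

### 3.1 System Model

Training takes $T$ rounds. Round $t$ has a cohort $\mathcal W^t$ of size $r_t$, with $1\le r_t\le r$. Each client $i\in\mathcal W^t$ computes $x_i^t\in\mathbb R^d$ with $\|x_i^t\|\le C$, and the server receives

$$Y^t=\sum_{i\in\mathcal W^t}x_i^t+\mathcal N(0,C^2\sigma^2I_d).\tag{1}$$

Cohorts, updates, client memories and models may depend on the past in any way, provided that the noise affects them only through $Y^1,Y^2,\dots$. We call this the *dense algorithm*. It includes DP-FedAvg with any local solver and server optimizer, and clients that keep noise-free residuals. We rescale so that $C=1$.

A compressed protocol has two resources. Public randomness is known to everyone and is free, as a shared mask is. In a *secure sum*, a set of clients submits vectors over $\mathbb Z_q$, and the server learns only their sum, which it may broadcast. Every client in the set pays for the full length of the vector.

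### 3.2 Threat Model

All parties follow the protocol and stay online during a round. The server knows the cohorts. Its *view* $V$ in a round consists of the public randomness, its own coins, and everything it receives. We first consider the server alone, and allow colluding clients in Section 5.2.

**Definition 1 (Lossless protocol).** *Let $Y^\star$ have law (1). A one-round protocol with output $Y$ is $\beta$-lossless if there is a randomized map $\mathrm{Sim}$ such that, for all client inputs,*

$$\mathrm{TV}\Big((Y,V),\ \big(Y^\star,\mathrm{Sim}(Y^\star,r_t)\big)\Big)\le\beta.$$

The first component says that the output is correct. The second says that the view reveals nothing beyond it.

## 4 Proposed Solution

Fix $\beta\in(0,1/2]$ and a sufficiently large absolute constant $c_0$. Set

$$L=\Big\lceil c_0\log\frac{Tr(1+1/\sigma)}{\beta}\Big\rceil,\qquad k=\Big\lceil16L\Big(1+\frac{r^2}{\sigma^2}\Big)\Big\rceil,\qquad A=\frac{\sigma\sqrt k}{r_t}\ge4\sqrt L,\tag{2}$$

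and let $N=10k$, $D=\lceil e^{2L}\rceil$ and $q=D+1$. In particular $q>r$.

A round has $N$ *slots*. Each slot has its own public codebook $U=(u_1,\dots,u_D,u'_1,\dots,u'_D)$ of independent $\mathcal N(0,I_d)$ vectors. It also has $3L+1$ *roles*: one proposer, $L$ single testers, and $L$ pairs of testers. Let $R=(3L+1)N$ be the total number of roles.

**Definition 2 (Vote).** *A vote of client $i$ on a direction $u$ is a fresh random sign with mean*

$$b_i(u)=\max\{-\tfrac12,\min\{\tfrac12,\langle u,x_i\rangle/A\}\}.$$

**Algorithm 1: One round of AVS.** Each step is one secure sum over the cohort, and its result is broadcast to the cohort. Unspecified entries are zero.

1. **Assign roles.** In each of $6R$ cells, each client independently submits 1 with probability $1/r_t$. The first $R$ cells with sum 1 are matched to the roles in order. The client that claimed a cell holds its role. Abort if there are too few such cells.

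2. **Propose.** In each slot the proposer draws $j$ uniformly from $[D]$, $h\sim\mathrm{Poisson}(2)$, and $h'\sim\mathrm{Poisson}(1)$. It caps both counts at $L$. The first $h$ single testers and the first $h'$ pairs are *active*.
   - Each active single tester is sent $j$.
   - Both members of active pair $a$ are sent the same fresh uniform $(j'_a,\xi_a)\in[D]\times\mathbb Z_q$.
   - All other testers are sent zeros.

   Each tester role has its own coordinates. There the proposer submits the message and the tester submits a uniform pad. The tester subtracts its pad from the broadcast sum.

3. **Veto.** There is one coordinate per slot.
   - An active single tester votes on $u_j$. If the vote is $-1$, it adds a fresh uniform element of $\mathbb Z_q$.
   - Both members of active pair $a$ vote on $u'_{j'_a}$. The first adds $\xi_a$ if its vote is $+1$. The second adds $-\xi_a$ if its vote is $-1$.

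4. **Open.** Take the first $k$ slots whose sum in step 3 is zero, and abort if there are too few. Their proposers submit their indices $j$, one coordinate each. If $z_1,\dots,z_k$ are the codebook vectors at these indices, the server outputs
$$Y=\frac{\sigma}{\sqrt k}\sum_{a=1}^k z_a.$$

A slot *passes* if every active single tester votes $+1$ and the two votes in every active pair differ. Its sum in step 3 is then zero. Otherwise that sum is uniform.

Three design choices make the protocol lossless. To explain them, put $v=\sum_i x_i/(r_tA)$ and ignore the small errors that Appendix A controls.

The first is the secret Poisson number of testers. A random client votes $+1$ on $u$ with probability $(1+\langle u,v\rangle)/2$. All single testers therefore approve with probability $e^{\langle u,v\rangle-1}$. This weight turns $\mathcal N(0,I_d)$ into $\mathcal N(v,I_d)$, although nobody computes $v$.

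The second is the pair test. With single testers alone, the acceptance rate would be $e^{\|v\|^2/2-1}$ and would leak the norm of the sum. Two votes on a common random direction have correlation $\|v\|^2$, so all pairs approve with probability $e^{-1/2-\|v\|^2/2}$. The overall rate is then $e^{-3/2}$ for every input.

The third is the separation of veto and opening. Rejected indices stay secret, and exactly $k$ accepted indices are revealed. The server obtains $k$ samples from $\mathcal N(v,I_d)$, for which their sum is sufficient.

## 5 Theoretical Analysis

### 5.1 Accuracy and Privacy Guarantee

**Theorem 1 (AVS is lossless).** *In the model of Section 3, replace each round of any dense algorithm by Algorithm 1. Each participating client uploads $O\big((1+r^2/\sigma^2)L^3\big)$ bits per round, and the following hold for every $d$.*

1. *Each round is $(\beta/T)$-lossless.*
2. *The joint law of all cohorts, updates, client memories, aggregates and models is within total variation $\beta$ of the dense run.*
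3. *If the dense transcript $(\mathcal W^t,Y^t)_{t\le T}$ is $(\epsilon,\delta)$-DP, then the server's entire view under AVS is $(\epsilon,\delta+(1+e^\epsilon)\beta)$-DP.*
4. *If the dense aggregates $(Y^t)_{t\le T}$ alone are $(\epsilon,\delta)$-DP, then the same bound holds against an observer who sees only the aggregates, all codebooks, and the opened slots and indices.*

Appendix A contains the proof.

**Remark 1.** By part 2, expected test accuracy changes by at most $\beta$. Parts 3 and 4 hold for any adjacency relation and at the original $\sigma$. Part 4 preserves amplification by random allocation (Feldman & Shenfeld, 2025) against observers who do not see the cohorts. It also allows $Y^t$ to be distributed as $k$ slot–index pairs, so the description of each aggregate is independent of $d$.

### 5.2 Colluding Clients

A protocol could satisfy Theorem 1 by trusting one client with the information hidden from the server. AVS does not rely on such a client. Below, $D_\alpha$ denotes Rényi divergence.

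**Theorem 2 (Collusion).** *Suppose the server shares the views of at most $\phi r_t$ honest-but-curious clients, where $\phi\le1/2$ and the set is fixed independently of the round's randomness. Consider two inputs that differ by replacing the update of one other client by zero. The coalition's two views of the round are within total variation $\beta/T$ of laws $P$ and $P'$ such that, for all $\alpha>1$,*

$$\max\{D_\alpha(P\|P'),D_\alpha(P'\|P)\}\le\alpha\left(\frac{1+O(\min\{1,\phi L\})}{2\sigma^2}+\frac{6L^2}{r_t^2}\right).\tag{3}$$

Appendix B contains the proof.

**Remark 2.** The Gaussian mechanism has divergence $\alpha/(2\sigma^2)$. When $r_t\ge\sigma L$, half of the cohort costs only a constant factor in (3). The factor tends to one as $\phi L\to0$ and $\sigma L/r_t\to0$.

## 6 Communication Cost and Lower Bounds

### 6.1 Optimal Uplink

The vectors submitted in Algorithm 1 are sparse, because each client holds about a $1/r_t$ fraction of the roles. More interaction converts this sparsity into a factor $r$ on the uplink.

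**Theorem 3 (Pairwise sums).** *Suppose that $r/4\le r_t\le r$ and that secure sums may be taken over pairs of clients. Then a round of AVS can be run in $L^{O(1)}$ sequential steps with $(1+r/\sigma^2)L^{O(1)}$ uplink bits per client. Parts 1–4 of Theorem 1, and Theorem 2 for $\phi\le1/3$, hold with $2\beta$ in place of $\beta$.*

Appendix C contains the proof.

**Remark 3.** Under random allocation of $n$ clients with cycle length $K$, take $r=2n/K$. The condition on $r_t$ fails with probability at most $2Te^{-n/(8K)}$, which is added to the total variation error. Over $T/K$ cycles a client uploads $\tilde O(T/K+nT/(K^2\sigma^2))$ bits. At the noise level prescribed in Theorem 1 of the CERF paper, this is $\tilde O(T/K+n\epsilon^2)$ bits for the whole run.

The next bound is a total variation form of the counting argument of Chen et al. (2022).

**Theorem 4 (Lower bound for all protocols).** *Suppose that the server receives at most $B$ bits and that, for all inputs of $r$ clients, its output is within total variation $1/4$ of (1). For any interaction and any input-independent shared randomness,*

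$$B\ge\frac1{128}\min\Big\{d,\frac{r^2}{\sigma^2}\Big\}-2.$$

If all sums are over the full cohort, each client pays for all $B$ bits. In any protocol, including one with a trusted server, some client pays at least $B/r$. Theorems 1 and 3 are therefore optimal up to powers of $L$ when $d\ge r^2/\sigma^2$.

### 6.2 The Limit of Masks and Sketches

In a *linear protocol*, the server observes $M\ge1$ values $y_\ell=\langle a_\ell,\sum_i x_i\rangle+\mathcal N(0,1)$ with independent noise. It may choose each $a_\ell$ randomly and adaptively, and it may decode in any way. After rescaling, this covers random masks, adaptively chosen shared masks, and linear sketches with Gaussian noise.

**Theorem 5 (Lower bound for linear protocols).** *There is an absolute constant $c>0$ such that every $\beta$-lossless linear protocol for a cohort of $r\ge\sigma$ clients has $M\ge\min\{d/2,\ c\beta^{-1/4}\}$.*

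Appendix D proves Theorems 4 and 5. Error feedback does not avoid Theorem 5, since its residuals are zero in the first round. In high dimension, AVS thus has an exponentially better dependence on $\beta$ than every linear protocol.

## 7 Limitations

AVS uses four secure sums per round, and we do not determine whether one could suffice. The results are asymptotic, and we report no experiments. At the model sizes in the CERF paper, our constants and the factor $L^3$ outweigh the savings. The guarantees assume ideal sums and truly random public codebooks, although only the vectors actually indexed are ever read. Theorem 3 reduces only the uplink. We do not treat malicious parties, dropout within a round, or noise correlated across rounds.

## 8 Conclusion

With interactive secure aggregation and honest-but-curious parties, federated learning with Gaussian noise can be compressed to a size independent of the model, while preserving its distribution and privacy up to an error $\beta$. In high dimension, the resulting uplink is optimal up to logarithmic factors even among protocols that trust the server. Reducing those factors and tolerating dropout are the main steps toward practical use.

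## A Analysis of AVS

Constants in $O(\cdot)$ are absolute and do not depend on $c_0$. By (2), choosing $c_0$ large makes any error of the form $(N+r)L^{O(1)}e^{-L}$ at most $\beta/T$.

We also use a standard tail bound. If $X$ is a sum of independent variables in $[0,m]$, then $\mathbb Ee^{X/m}\le e^{(e-1)\mathbb EX/m}$, so

$$\Pr[X>2\,\mathbb EX+ms]\le e^{-s}.\tag{4}$$

### A.1 One Slot

Suppose the roles of a slot are held by independent uniform members of a set $S$ of clients. Put

$$v=\frac1{A|S|}\sum_{i\in S}x_i,\qquad \bar b=\frac1{|S|}\sum_{i\in S}b_i,\qquad p=e^{-3/2}.$$

Then $\|v\|\le1/4$ and $|\bar b|\le1/2$.

The *record* of the slot is $(U,J)$, where $J=j$ if the slot passes and $J=\bot$ otherwise. The *ideal record* is drawn as follows. With probability $1-p$, $J=\bot$ and $U$ is standard Gaussian. With probability $p$, $J$ is uniform, $u_J\sim\mathcal N(v,I_d)$, and all other codebook vectors are standard.

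**Lemma 1.** *The record is within total variation $O(e^{-L})$ of the ideal record. In the ideal record, the law of $U$ given only $J\ne\bot$ is within $e^{-L}$ of standard.*

*Proof.* Remove the caps on $h$ and $h'$, adding independent testers as needed. This changes the record with probability $O(e^{-L})$, since a Poisson variable with mean at most 2 has a bounded exponential moment.

Condition on $U$ and $j$. Single testers approve independently, each with probability $(1+\bar b(u_j))/2$. Pairs approve independently, each with probability $(1-Q)/2$, where

$$Q=\frac1D\sum_{a=1}^D\bar b(u'_a)^2.$$

For $h\sim\mathrm{Poisson}(\lambda)$ we have $\mathbb Es^h=e^{\lambda(s-1)}$. The slot therefore passes with probability $pw_j$, where we define

$$w_j=e^{\bar b(u_j)-Q/2},\qquad w_j^\star=e^{\langle u_j,v\rangle-\|v\|^2/2}.$$

Take densities with respect to the standard law of $U$. On $J=j$, the real and ideal densities are $pw_j/D$ and $pw_j^\star/D$. On $J=\bot$, they are $1-\frac pD\sum_jw_j$ and $1-p$. The total variation distance is thus at most

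$$\mathbb E|w_1-w_1^\star|+\mathbb E\Big|\frac1D\sum_jw_j^\star-1\Big|.\tag{5}$$

The $w_j^\star$ are independent, with mean 1 and variance $e^{\|v\|^2}-1\le1$. The second term of (5) is therefore at most $D^{-1/2}\le e^{-L}$. This also proves the second claim, because $\frac1D\sum_jw_j^\star$ is the ideal density of $U$ given $J\ne\bot$.

For the first term, let $G$ be standard normal. For $a\ge0$,

$$\mathbb E(|G|-a)_+^2\le\int_0^\infty4s\,e^{-(a+s)^2/2}\,ds\le4e^{-a^2/2}.$$

Take $a=A/2\ge2\sqrt L$. Since $\|x_i\|\le1$, the triangle inequality over $i\in S$ gives

$$\|\bar b(u)-\langle u,v\rangle\|_{L^2}\le2e^{-L}/A\le e^{-L}.$$

It follows that $|\mathbb EQ-\|v\|^2|\le e^{-L}$. Also $\mathrm{Var}\,Q\le1/D$. Together these give $\|\log w_1-\log w_1^\star\|_{L^2}\le2e^{-L}$.

Both $w_1$ and $w_1^\star$ have $L^2$ norm at most 2. The inequality $|e^a-e^b|\le(e^a+e^b)|a-b|$ and Cauchy–Schwarz now bound the first term of (5) by $8e^{-L}$. □

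### A.2 Proof of Theorem 1

**Cost.** Each sum has $O(kL)$ coordinates of $O(L)$ bits. The total is $O(kL^2)$ bits, as claimed.

**Structure of the view.** A cell in step 1 has exactly one claimant with probability $(1-1/r_t)^{r_t-1}\ge1/e$. By Hoeffding's inequality, step 1 aborts with probability at most $e^{-L}$. The law of the counts depends only on $r_t$. Given any counts that do not cause an abort, the role holders are independent and uniform in the cohort. The slot records are then independent, and Lemma 1 applies with $S=\mathcal W^t$.

Each coordinate in step 2 contains its own uniform pad, and later submissions do not depend on the values of these pads. The sums of step 2 are thus uniform and independent of the records and of the rest of the view.

In step 3, a passing slot has sum zero. A failing slot contains either a fresh uniform element or an uncancelled $\pm\xi_a$. Its sum is uniform given all records, independently across slots. Except with probability $N/q$, the zero sums identify exactly the passing slots.

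**The ideal view.** Replace every record by an ideal record. Then replace the codebook of each passing but unopened slot by a standard one. By Lemma 1, these replacements change the view by $O(Ne^{-L})$ in total variation.

The pass indicators are now independent $\mathrm{Bernoulli}(p)$ variables. Since $pN>2.2k$ and $k\ge16L$, Hoeffding's inequality shows that fewer than $k$ slots pass with probability at most $e^{-L}$.

Up to total variation $O(Ne^{-L})\le\beta/T$, the view can therefore be generated in two stages.

1. Draw the counts and pass indicators, conditioned on no abort. Draw uniform sums for step 2, uniform nonzero sums for the failing slots, uniform indices for the opened slots, and standard codebooks. This stage uses no client input.
2. Overwrite the $k$ opened codebook vectors by independent $z_1,\dots,z_k\sim\mathcal N(v,I_d)$.

In this experiment $Y=\sigma k^{-1/2}\sum_az_a$ is Gaussian with covariance $\sigma^2I_d$ and mean $\sigma\sqrt k\,v=\sum_ix_i$. It has exactly the law (1).

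The mean of independent Gaussian samples is independent of their deviations from that mean. Given $Y$, the opened vectors can thus be generated as

$$z_a=\frac{Y}{\sigma\sqrt k}+\zeta_a-\frac1k\sum_{b=1}^k\zeta_b,\qquad \zeta_1,\dots,\zeta_k\overset{\text{iid}}{\sim}\mathcal N(0,I_d).\tag{6}$$

Stage 1 followed by (6) defines $\mathrm{Sim}(Y,r_t)$. This proves part 1.

**Many rounds.** Augment the dense run by applying $\mathrm{Sim}$ in every round. Suppose it agrees with the AVS run before round $t$. Couple the cohorts and updates of round $t$ identically. AVS uses fresh randomness, so part 1 couples the outputs and views except with probability $\beta/T$. A union bound couples the entire runs except with probability $\beta$, which gives part 2.

The simulated views are a post-processing of $(\mathcal W^t,Y^t)_t$. For adjacent datasets and any event $E$, the real laws consequently satisfy

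$$\Pr[E]\le e^\epsilon\big(\Pr{}'[E]+\beta\big)+\delta+\beta.$$

This is part 3. The simulator generates the codebooks and the opened slots and indices from $Y^t$ alone, without using $r_t$. The same argument then gives part 4. □

## B Proof of Theorem 2

Let $S$ be the set of cohort members outside the coalition, so $|S|\ge(1-\phi)r_t$. Let $x$ be the update that is replaced by zero, and let $b$ be its vote function. We discard the abort in step 1 at a cost of $e^{-L}$.

Call a slot *exposed* if the coalition holds any of its roles. Given the counts, slots are exposed independently, each with probability

$$\psi\le\min\{1,(3L+1)\phi\}.$$

Given also the coalition's claims, all remaining roles have independent uniform holders in $S$.

**Unexposed slots.** Apply Lemma 1 with this set $S$, as in Appendix A.2. Up to total variation $O(Ne^{-L})$, the view of the unexposed slots can be generated from the outcomes of the exposed slots and from $k$ independent samples of $\mathcal N(v,I_d)$. The samples are assigned in order to the unexposed slots that get opened.

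Replacing $x$ by zero moves $v$ by at most $1/(A|S|)$. The samples have Rényi divergence at most

$$\frac{\alpha k}{2A^2|S|^2}\le\frac{\alpha}{2\sigma^2(1-\phi)^2}\le\frac{\alpha(1+6\phi)}{2\sigma^2}.\tag{7}$$

**Exposed slots.** Let $\omega$ contain the counts, the coalition's claims, and the codebooks and all proposer draws of the exposed slots. Its law does not depend on the inputs. Give the coalition $\omega$ and every vote cast by a member of $S$ in an exposed slot, without the voter's identity. From these and its own inputs it can generate its view of the exposed slots, because pads and veto elements are independent and uniform.

Given $\omega$, the revealed votes are independent of each other and of the Gaussian samples above. A vote on $u$ equals $+1$ with a probability in $[1/4,3/4]$. Between the two inputs this probability changes by $|b(u)|/(2|S|)\le|b(u)|/r_t$. The absolute log-likelihood ratio is thus at most $4|b(u)|/r_t$.

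An absolute log-likelihood ratio of at most $\epsilon_0$ implies $D_\alpha\le\alpha\epsilon_0^2/2$ in both directions (Bun & Steinke, 2016). The vote therefore contributes at most $8\alpha\,b(u)^2/r_t^2$.

Let $\rho_\ell$ be the sum of $8b(u)^2/r_t^2$ over all active testers of slot $\ell$ if that slot is exposed, and zero otherwise. The $\rho_\ell$ are functions of $\omega$. They are independent and lie in $[0,6L/r_t^2]$. A slot has at most four active testers in expectation, and $\mathbb Eb(u)^2\le A^{-2}$. Hence

$$\mathbb E\rho_\ell\le\frac{32\psi}{A^2r_t^2}=\frac{32\psi}{\sigma^2k}.$$

By (4), except with probability $e^{-L}$,

$$\sum_{\ell=1}^N\rho_\ell\le\frac{640\psi}{\sigma^2}+\frac{6L^2}{r_t^2}.\tag{8}$$

Define $P$ and $P'$ by the generation procedure above, returning a fixed symbol whenever (8) fails. That event depends only on $\omega$ and the fixed vector $x$, so it is the same under both inputs. Each law is within $O(Ne^{-L})\le\beta/T$ of the corresponding real view.

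Conditionally on $\omega$, the divergences of the samples and the votes add. The resulting bound is uniform in $\omega$, so it survives averaging over $\omega$ and post-processing. Adding (7) to $\alpha$ times (8) gives (3). □

## C Proof of Theorem 3

We use the following standard form of secure circuit evaluation.

**Lemma 2 (Ben-Or et al., 1988, with the resharing of Gennaro et al., 1998).** *Take a Boolean circuit with fan-in and fan-out at most two, and assign a list of $2\tau+1$ clients to each gate and output. Over private channels, the outputs can be delivered to the server in a number of steps proportional to the depth. Each list position and each input bit requires $O(\tau\log\tau)$ bits of communication. If an honest-but-curious coalition containing the server holds at most $\tau$ positions of every list, its view can be sampled exactly from its own inputs and the outputs.*

In this protocol each gate is evaluated on degree-$\tau$ Shamir shares. The results are reshared to the next list with fresh polynomials, of which the coalition sees at most $\tau$ values.

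**Private channels.** A pairwise secure sum gives a private channel. The sender submits its message, the receiver submits a uniform pad, and the server forwards the sum. The sum is uniform to everyone else. Each endpoint uploads the length of the message.

**Sparsity.** In Algorithm 1, a client submits nonzero entries only for cells that it claims and roles that it holds. Each role accounts for $O(L)$ entries. By (4), a client claims at most $12R/r_t+2L$ cells, except with probability $e^{-2L}$. Since $r_t\ge r/4$, it then has at most

$$s=O\big(L^2(1+k/r)\big)$$

nonzero entries in each sum. It lists them as position–value pairs and pads the list to length $s$ with zero values. A longer list is truncated, and we count this event as a failure.

**The circuit.** To compute one sum, append a marked pair with value zero for each of its $O(kL)$ positions. Sort all pairs by position, with the marked pair last among equal positions. Compute prefix sums within each position. Finally, sort the marked pairs to the front and output their values in order. This outputs exactly the required sum vector.

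Sorting networks (Batcher, 1968) and parallel prefix sums give a circuit of depth $L^{O(1)}$ and size

$$(rs+kL)L^{O(1)}=(k+r)L^{O(1)}.$$

**Committees.** Set $\tau=18L$, and use public randomness to fill every list position with an independent uniform cohort member. For $\phi\le1/3$, Hoeffding's inequality shows that a given list has more than $\tau$ coalition positions with probability at most $e^{-2L}$. By (4), a given client fills at most $(1+k/r)L^{O(1)}$ positions, except with probability $e^{-2L}$. We abort if this load is exceeded.

All these failure probabilities sum to at most $\beta/T$ per round. Outside these failures, Lemma 2 computes the four sums and reveals nothing further. The guarantees therefore hold with an additional error of $\beta/T$ per round. Each client uploads $(1+k/r)L^{O(1)}=(1+r/\sigma^2)L^{O(1)}$ bits. □

## D Lower Bounds

### D.1 Proof of Theorem 4

Let $a=\min\{\sqrt d,r/\sigma\}$. The claim is trivial for $a<6$, so assume $a\ge6$. Draw $w$ uniformly from the unit sphere and give every client the input $a\sigma w/r$, which has norm at most one.

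Under (1), Chebyshev's and Markov's inequalities show that

$$\langle Y,w\rangle\ge a\sigma/2\qquad\text{and}\qquad\|Y\|\le4\sigma\sqrt d$$

both hold with probability at least $1-4/a^2-1/9\ge7/9$. For the protocol's output they hold with probability at least $7/9-1/4>1/2$. On this event, $\langle Y/\|Y\|,w\rangle\ge a/(8\sqrt d)$.

Fix all randomness known to the server at the start, which is independent of $w$. The output then takes at most $2^{B+1}$ values. For a fixed unit vector $y$, the cap $\{w:\langle y,w\rangle\ge s\}$ has measure at most $e^{-ds^2/2}$ (Ball, 1997). A union bound gives $2^{B+1}e^{-a^2/128}\ge1/2$, which implies the claim. □

### D.2 Proof of Theorem 5

Assume $M<d/2$. By choosing $c$ small, we may also assume that $\beta$ is below a small absolute constant.

For $\|g\|\le\sigma$, let $P_g$ be the law of the view when every client holds $g/r$. Put $\Gamma=\sum_\ell a_\ell a_\ell^\top$. This matrix is a function of the view and has rank at most $M$. Even for adaptive measurements,

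$$\frac{dP_g}{dP_0}=\exp\Big(\sum_\ell y_\ell\langle a_\ell,g\rangle-\tfrac12g^\top\Gamma g\Big).$$

Fix $\|g\|=\sigma$. For $\theta\in\{1/4,1/2\}$, consider the Hellinger transform

$$H_\theta=\int(dP_0)^{1-2\theta}(dP_g)^\theta(dP_{-g})^\theta=\mathbb E_{P_0}e^{-\theta g^\top\Gamma g}.$$

For the three corresponding Gaussian laws (1), the same transform equals $e^{-\theta}$.

The integrand is concave and homogeneous, so applying a common randomized map to the three laws cannot decrease the transform. Moving each law by $\beta$ in total variation changes the transform by $O(\beta^{1/4})$. This follows from Hölder's inequality and $|x^s-y^s|\le|x-y|^s$ for $0<s\le1$.

Losslessness supplies maps in both directions, the decoder and the simulator. Therefore $H_\theta=e^{-\theta}+O(\beta^{1/4})$ for both values of $\theta$, and

$$\mathbb E_{P_0}\big(e^{-g^\top\Gamma g/4}-e^{-1/4}\big)^2=O(\beta^{1/4}).\tag{9}$$

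Average (9) over $g=\sigma w$, with $w$ uniform on the unit sphere. Under $P_0$, the matrix $\Gamma$ is independent of $w$. Some fixed $\Gamma$ of rank at most $M$ therefore satisfies the averaged bound. By Markov's inequality,

$$\Pr_w\big[\,|\log(g^\top\Gamma g)|\le\eta\,\big]\ge\tfrac12\qquad\text{for some }\eta=O(\beta^{1/8}).\tag{10}$$

Let $\Pi$ project onto an $M$-dimensional subspace that contains the range of $\Gamma$. The variable $\|\Pi w\|^2$ has law $\mathrm{Beta}(M/2,(d-M)/2)$ and is independent of the direction of $\Pi w$. Thus $\log(g^\top\Gamma g)$ is the sum of $\log\|\Pi w\|^2$ and an independent variable.

The density of $\log\|\Pi w\|^2$ is proportional to $e^{Ms/2}(1-e^s)^{(d-M)/2-1}$ on $s<0$. It is log-concave because $d-M\ge2$. Writing $\psi_1$ for the trigamma function, its variance is

$$\psi_1(M/2)-\psi_1(d/2)\ge\frac2M-\frac2d\ge\frac1M,$$

where we used that $\psi_1(x)-1/x$ is decreasing.

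A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász & Vempala, 2007). The probability in (10) is therefore at most $2\eta\sqrt M$. Hence $M\ge1/(16\eta^2)=\Omega(\beta^{-1/4})$. □
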